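# Quasi-optimality of AIC and the slope heuristics for maximum likelihood density estimation on affine and exponential models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study penalized maximum likelihood estimation of a density, over polynomially many models of dimension $o(n/\ln n)$. Saumard proved for histograms that half of the AIC penalty is minimal, and that AIC satisfies a pathwise Kullback-Leibler oracle inequality with constant tending to one. He conjectured that this extends to affine and to exponential models. We prove both extensions.

For affine models, which consist of the densities lying in a linear space, we assume a target bounded above and below, a localization property, and approximation at a polynomial rate by functions bounded above and below. The oracle inequality also uses a Remez-type inequality and a best bias-variance trade-off at most $(\ln n)^{-27}$. Nonnegative splines and trigonometric polynomials are covered. For exponential models, we assume only a positive target in some $L_p$, $p>1$, and that on a model of dimension $D$ the sup-norm is at most $C\sqrt D$ times the $L_2(P)$ norm.

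We need no lower bound on the bias and no sup-norm consistency of the estimators. The remainder in the oracle inequality is a power of $\ln n$ divided by $n$. When the best trade-off lies between $n^{-1+a}$ and $n^{-a}$, there is no remainder and the constant tends to one polynomially fast.

**Keywords:** maximum likelihood, density estimation, AIC, minimal penalty, positivity constraints, exponential families.

## 1 Introduction

Akaike's criterion [1] penalizes the normalized negative log-likelihood by the number of free parameters divided by $n$. According to the slope heuristics of Birgé and Massart [8], developed by Arlot and Massart [3], such an optimal penalty is twice the smallest penalty that prevents overfitting. Proving this requires first-order equivalents, with exact constants, of the true and empirical risks on every model. Most complete results therefore concern least squares; see Lerasle [17] for density estimation and Arlot [2] for a survey.

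For maximum likelihood, the sharp theory concerns histograms. After the works of Hall [15] and Castellan [11], Saumard [21] established the slope heuristics for lower regular partitions and a density bounded above and below. His oracle inequality assumes polynomial upper and lower bounds on the bias, and its constant is $1+O((\ln n)^{-1/4})$. Saumard and Navarro [22] then obtained sharp inequalities for an over-penalized criterion. These allow unbounded log-densities and any sample size, and again concern histograms.

Results for other models are less precise. Barron and Sheu [5] give Kullback-Leibler rates for spline and trigonometric exponential families when $D^2/n\to0$. Castellan [12] selects among piecewise polynomial exponential models, with Hellinger risk bounds. The aggregation inequalities of Butucea et al. [10] and of Dalalyan and Sebbar [14] have constant one in front of the approximation error, but do not identify the constant of the estimation error. Aubert, Lehéricy and Reynaud-Bouret [4] treat very general models, with penalties that exceed AIC by logarithmic factors.

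Histograms are both affine and exponential models, and [21, Sections 1 and 4] conjectures that the slope phenomenon extends in both directions. The route proposed there requires sup-norm consistency of the maximum likelihood estimator, which is left open. Affine models raise a further difficulty: the positivity constraint can be active, and the contrast is singular where it is.

We prove the two extensions, under the assumptions of Section 2.2, without establishing that consistency. The empirical process is represented on each model by an explicit linear estimator $W$. Adding the linear part of the empirical process to the risk amounts, up to a small relative error, to translating the argument of the risk by $W$ and subtracting $\|W\|_2^2/2$. A linear space is invariant under this translation, so only $W$ needs to be small pointwise. For affine models, we combine this with a relative deviation bound for a truncated contrast, valid at a truncation level that tends to zero.

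Several ingredients are borrowed. Relaxing the normalization constraint is due to Silverman [23]. The logarithm is modified near zero in a similar way in empirical likelihood [20]. Our deviation bound adapts the covering argument behind margin bounds in classification [6]. Recovering the risk from a one-parameter optimization problem is in the spirit of [13, 21]. The passage from one model to a collection follows [3].

Section 2 describes the models and the contrast, and Section 3 states the results. Section 4 gives examples and two limitations. All remaining proofs are in Section 5.

## 2 Framework and notations

### 2.1 Maximum likelihood estimation

Let $\xi_1,\dots,\xi_n$ be independent with law $P=s_*\mu$ on a space $\mathcal Z$, where $\mu$ is a known probability measure and $s_*>0$. We write $P_n$ for the empirical measure, $\nu=P_n-P$, and $\|\cdot\|_2$ for the norm of $L_2(P)$. The excess risk of a density $s$ is
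$$\ell(s_*,s)=P\ln(s_*/s).$$

Two numbers $A\ge3$ and $\beta\in(0,1]$ are fixed throughout. Constants denoted by $C$ may change from line to line. They depend only on $A$, $\beta$ and, when it is present, a probability exponent $\alpha>0$. All probabilistic statements hold for $n\ge n_0$, where $n_0$ depends on these parameters and, where they appear, on the sequence $(\delta_n)$ and the exponent $a$ of Section 3.3.

### 2.2 Affine and exponential models

Let $M$ be a linear space of bounded measurable functions, of dimension $D=D_M$.

The **affine model** is $\widetilde M=\{s\in M:\ s\ge0,\ \mu s=1\}$. We call it *admissible* under the following three conditions.

**(Abd)** $1/A\le s_*\le A$.

**(Aloc)** There are measurable functions $\psi_1,\dots,\psi_N$, with $N\le AD$, such that for all $f\in M$ and $g\in L_2(\mu)$,
$$\|f\|_\infty\le\max_k|\mu(f\psi_k)|,\qquad \sum_k|\psi_k|\le AD,\qquad \sum_k\big(\mu(g\psi_k)\big)^2\le AD\,\mu(g^2).$$

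**(Aap)** There is $t_M\in M$ with $1/A\le t_M\le A$ and $\mu\big((t_M-s_*)^2\big)\le AD^{-\beta}$.

A localized basis $(\varphi_k)$ in the sense of [21, (51)] gives (Aloc), with $\psi_k$ proportional to $\sqrt D\,s_*\varphi_k$. The next condition is not part of admissibility. It serves only for upper bounds on the true risk.

**(Arem)** There is a partition of $\mathcal Z$ into cells of $\mu$-measure at least $1/(AD)$ with the following property. If $s\in\widetilde M$ has supremum at least $n^{-2}$ on every cell, then $\mu(s\le t)\le A\,t^{1/(A\ln n)}$ for all $t\in(0,1)$.

When $1\in M$, the **exponential model** is $\widetilde M=\{e^f:\ f\in M,\ \mu e^f=1\}$. We call it *admissible* under the following condition.

**(Aexp)** $\mu(s_*^{1+1/A})\le A$, and $\|f\|_\infty^2\le AD\,Pf^2$ for all $f\in M$.

This condition does not involve $\beta$, so one may take $\beta=1$ when all models are exponential.

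In both cases, $s_M$ denotes a minimizer of $\ell(s_*,\cdot)$ on $\widetilde M$ (it exists, see Section 5.1), and $P_M=s_M\mu$. We write $\hat s_M$ for any maximizer of $P_n\ln s$ on $\widetilde M$, and set
$$b_M=\ell(s_*,s_M),\qquad R_M=b_M+\frac{D_M}{2n},\qquad \tilde s_M=\Big(1-\frac1n\Big)\hat s_M+\frac1n .$$

### 2.3 Regularity of the Kullback-Leibler contrast

Put
$$\Phi(x)=x-1-\ln x,\qquad \Psi(x)=e^x-1-x,\qquad H(x)=x^2\wedge|x|.$$
For a density $s$, we have $\ell(s_*,s)=P\Phi(s/s_*)=P\Psi(\ln(s/s_*))$.

For $0<\gamma\le1/4$, let $\Phi_\gamma$ equal $\Phi$ on $[\gamma,\infty)$, and extend it by its tangent:
$$\Phi_\gamma(x)=\ln(1/\gamma)+x-x/\gamma,\qquad x\le\gamma. \tag{1}$$
This function is convex and nonnegative on $\mathbb R$. It increases as $\gamma$ decreases, and it is at most $\Phi$ on $[0,\infty)$. We also note that $H(x+y)\le4H(x)+4H(y)$, and that
$$|xz|\le H(x)+z^2\qquad\text{if }|z|\le1. \tag{2}$$

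**Lemma 1.** *For all real $x,z$ and all $\eta\in(0,1]$,*
$$H(x-1)\le C\Phi_\gamma(x),\qquad H(x)+H(e^x-1)\le C\Psi(x), \tag{3}$$
$$\Phi_\gamma(x+z)\le(1+\eta)\Phi_\gamma(x)+\frac{H(z)}{\eta\gamma^2}. \tag{4}$$

The next lemma is the translation property. It places no restriction on $x$, which is why we need no pointwise control of $s_M$ or $\hat s_M$.

**Lemma 2.** *For every real $x$,*
$$\Big|\Phi_\gamma(x-z)-\Phi_\gamma(x)+z(x-1)-\frac{z^2}2\Big|\le C\frac{|z|}{\gamma}\big(\Phi_\gamma(x)+z^2\big)\quad\text{if }|z|\le\gamma, \tag{5}$$
$$\Big|\Psi(x-z)-\Psi(x)+zx-\frac{z^2}2\Big|\le C|z|\big(\Psi(x)+z^2\big)\quad\text{if }|z|\le1. \tag{6}$$

## 3 Results

### 3.1 Control of the linear estimator

Let $V=\{f/s_*:f\in M\}$ for an affine model, and $V=M$ for an exponential model. Given an orthonormal basis $(\varphi_j)$ of $V$ in $L_2(P)$, set
$$W=\sum_j\nu(\varphi_j)\varphi_j,\qquad \chi=PW^2,\qquad \varepsilon=\sqrt{\frac{D\ln n}{n}}.$$
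Thus $\nu(v)=P(Wv)$ for every $v\in V$.

**Proposition 3.** *Let the model be admissible and $\varepsilon^{1/3}\le\eta\le1$. There is a constant $C_1$ such that, with probability at least $1-n^{-\alpha}$,*
$$\Big|\chi-\frac Dn\Big|\le C\Big(\frac{\eta D}n+\frac{\ln n}{\eta n}\Big), \tag{7}$$
*and moreover*

- *$\|W\|_\infty\le C_1\varepsilon$ if the model is affine;*
- *$(P+P_M)\big(e^{|W|}\mathbf 1_{|W|>C_1\varepsilon}\big)\le n^{-2}$ if the model is exponential.*

### 3.2 True and empirical risk bounds

Define
$$\rho_n(\theta)=\frac1n\Big(\frac{(\ln n)^2}{\theta^{12}}\Big)^{1/\beta},\qquad e_M(\theta)=\theta R_M+\rho_n(\theta).$$

**Theorem 4.** *There is $\theta_0=\theta_0(A,\beta,\alpha)>0$ with the following property. Let the model be admissible, $0<\theta\le\theta_0$ and $D_M\ln n/n\le\theta^{12}$. With probability at least $1-n^{-\alpha}$, the estimator $\hat s_M$ exists and*
$$\Big|P_n\ln\frac{s_*}{\hat s_M}-b_M+\frac{D_M}{2n}\Big|\le Ce_M(\theta), \tag{8}$$
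$$\ell(s_*,\hat s_M)\ge R_M-Ce_M(\theta). \tag{9}$$
*Suppose in addition that the model is exponential, or that it is affine, satisfies (Arem), and $\theta\le(\ln n)^{-2}$. Then, on the same event,*
$$\ell(s_*,\hat s_M)\le R_M+Ce_M(\theta). \tag{10}$$
*For an affine model with $\theta\le(\ln n)^{-2}$, inequality (10) holds for $\tilde s_M$ without (Arem).*

### 3.3 Model selection

Let $\mathcal M_n$ be a collection of models, possibly of both kinds. Given a penalty, we select
$$\widehat M\in\arg\min_{M\in\mathcal M_n}\{-P_n\ln\hat s_M+\operatorname{pen}(M)\}.$$
Up to an additive constant, AIC is $\operatorname{pen}(M)=D_M/n$. Let $R_*=\min_MR_M$, attained at $M^\circ$. The events below do not depend on the penalty, which may therefore be random.

#### 3.3.1 Set of assumptions (SA)

**(P1)** $\operatorname{Card}(\mathcal M_n)\le n^A$, and every model is admissible.

**(P2)** $D_M\le\delta_nn/\ln n$ for every model, where $1/\ln n\le\delta_n$ and $\delta_n\to0$.

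We write $\zeta_n=\delta_n^{1/12}$. For the minimal penalty we add to (SA) a richness condition.

**(P3)** Some model $M_1$ satisfies $D_{M_1}\ge\sqrt n$ and $nb_{M_1}\le\delta_nD_{M_1}$.

**Theorem 5.** *Assume (SA) and (P3). With probability at least $1-n^{-2}$, for every $\kappa\in[0,1)$ and every nonnegative penalty with $\operatorname{pen}(M_1)\le\kappa D_{M_1}/(2n)$,*
$$D_{\widehat M}\ge(1-\kappa-C\zeta_n)D_{M_1},\qquad \ell(s_*,\hat s_{\widehat M})\ge(1-\kappa-C\zeta_n)\frac{D_{M_1}}{2n}.$$

Above half of AIC, we consider penalties for which there are numbers $1+1/A\le\kappa_-\le\kappa_+\le A$ such that
$$\operatorname{pen}(M)\ge\frac{\kappa_-D_M}{2n}-\frac{A(\ln n)^2}n\ \text{ for all }M,\qquad \operatorname{pen}(M^\circ)\le\frac{\kappa_+D_{M^\circ}}{2n}+\frac{A(\ln n)^2}n. \tag{11}$$
Set $K=\max(\kappa_+-1,1)/\min(\kappa_--1,1)$. For AIC, $K=1$.

**Theorem 6.** *Assume (SA). Let $\theta\in(0,\theta_1]$, where $\theta_1=\theta_1(A,\beta)>0$, satisfy*
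$$\theta^{13}\ge\min\big\{\delta_n,\ (R_*\vee n^{-1/2})\ln n\big\}.$$
*If the collection contains affine models, assume that they satisfy (Arem) and that $\theta\le(\ln n)^{-2}$. Then, with probability at least $1-n^{-2}$, every penalty satisfying (11) gives*
$$\ell(s_*,\hat s_{\widehat M})\le(K+C\theta)\min_{M\in\mathcal M_n}\ell(s_*,\hat s_M)+C\rho_n(\theta). \tag{12}$$
*On this event, $D_{\widehat M}\le Cn(R_*+\rho_n(\theta))$, and the minimum in (12) is within $C(\theta R_*+\rho_n(\theta))$ of $R_*$.*

*Without (Arem), inequality (12) holds with $\tilde s_{\widehat M}$ on its left-hand side.*

Let $\widehat M(\kappa)$ be the model selected with the penalty $\kappa D_M/(2n)$.

**Corollary 7.** *Assume (SA), and (Arem) for the affine models. Suppose that $n^{-1+a}\le R_*\le n^{-a}$ for some $a\in(0,1/2]$. With probability at least $1-n^{-2}$, every penalty satisfying (11) gives*
$$\ell(s_*,\hat s_{\widehat M})\le\big(K+Cn^{-a\beta/14}\big)\min_M\ell(s_*,\hat s_M).$$
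*Assume also (P3) and $nR_*\le\delta_nD_{M_1}$, and put $\hat\kappa=\inf\{\kappa\ge0:D_{\widehat M(\kappa)}\le D_{M_1}/2\}$. Then, with probability at least $1-2n^{-2}$,*
$$|\hat\kappa-1|\le C\zeta_n,\qquad \ell(s_*,\hat s_{\widehat M(2\hat\kappa)})\le(1+C\zeta_n)\min_M\ell(s_*,\hat s_M).$$

#### 3.3.2 Comments

For exponential models, Theorem 6 makes no assumption on the bias. Letting $\theta$ tend to zero slowly shows that AIC is asymptotically optimal under (SA) whenever $nR_*/(\ln n)^2\to\infty$.

With affine models, a suitable $\theta$ exists when $R_*\le(\ln n)^{-27}$. One can then take $\theta=(\ln n)^{-2}$, for which the remainder is $C(\ln n)^{26/\beta}/n$. Since (Abd) and (Aap) give $b_M\le CD_M^{-\beta}$, one affine model of dimension of order $\sqrt n$ suffices for this.

The assumptions of [21, Theorem 14] imply those of Corollary 7, for suitable $A,\beta,a$. Indeed, lower regular histograms satisfy (Aloc) and (Arem), the upper bound on the bias gives (Aap) with $t_M=s_M$, and the two bounds on the bias place $R_*$ in the required range. For $\kappa_\pm=2(1\pm\delta)$ we recover the constant $K=(1+2\delta)/(1-2\delta)$ of that theorem. Its error term $(\ln n)^{-1/4}$ becomes a negative power of $n$. We have not optimized the exponents.

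## 4 The two families of models

### 4.1 Affine spaces

**Proposition 8.** *Let $\mu$ be the Lebesgue measure on $[0,1)$ and $\beta<1$. Assume (Abd), and that the periodic extension of $s_*$ satisfies*
$$\int_0^1\big(s_*(x+h)-s_*(x)\big)^2dx\le A|h|^\beta\quad\text{for all }h.$$
*Let $M$, with $D_M\le n$, be either the space of trigonometric polynomials of degree at most $m\ge1$, or the space of splines of fixed degree $q\ge1$ on $m$ equal intervals. For large $n$, the affine model is admissible and satisfies (Arem), with $A$ replaced by a constant depending only on $A,\beta,q$.*

The target may thus have jumps and arbitrarily low positive smoothness.

Condition (Aloc) cannot be weakened to the norm comparison in (Aexp). Take the uniform measure on $\{-1,1\}^n$, $s_*=1$, and the spaces $\operatorname{span}(1,z_1,\dots,z_{D-1})$ for $D\le n/(\ln n)^2$. They satisfy (Abd), (Aap) and (Aexp). The affine densities are the functions $s=1+\sum_ja_jz_j$ with $\sum_j|a_j|\le1$. By Bernstein's inequality, with high probability they all satisfy
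$$P_n\ln s\le\max_j|P_nz_j|\le C\sqrt{\ln n/n}.$$
Comparison with the model $D=1$ gives $D_{\widehat M(\kappa)}\le1+C\sqrt{n\ln n}/\kappa$. So the conclusion of Theorem 5 fails for every fixed $\kappa\in(0,1)$.

### 4.2 Exponential models

Suppose that $s_*$ is bounded below and belongs to $L_p(\mu)$ for some $p>1$. Then (Aexp) holds as soon as $M$ has an $L_2(\mu)$-orthonormal basis whose squares sum to $O(D)$ pointwise. This covers lower regular histograms, splines with equally spaced knots, and the span of any uniformly bounded orthonormal system containing $1$. In particular, our theorems do apply to the exponential models built on the spaces of the last counterexample.

The order $n/\ln n$ cannot be exceeded in (10). For $s_*=1$ and $\lfloor2n/\ln n\rfloor$ equal cells, the coupon collector theorem shows that some cell is empty with probability tending to one. The histogram then has infinite risk.

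## 5 Proofs

When the model is fixed, we write $b$ and $R$ for $b_M$ and $R_M$.

### 5.1 Proofs of Section 2

**Proof of Lemma 1.** Each of $\Phi_{1/4}(1+\cdot)$ and $\Psi$ vanishes only at $0$, is equivalent to $x^2/2$ there, and grows at least linearly at $\pm\infty$. Together with $\Phi_\gamma\ge\Phi_{1/4}$ and $\Psi(x)=\Phi(e^x)$, this gives (3).

The function $\Phi_\gamma$ is $\gamma^{-1}$-Lipschitz, which gives (4) for $|z|\ge1$. It is nonnegative with a $\gamma^{-2}$-Lipschitz derivative, so $(\Phi_\gamma')^2\le2\Phi_\gamma/\gamma^2$. Hence
$$\Phi_\gamma(x+z)-\Phi_\gamma(x)\le\frac{|z|\sqrt{2\Phi_\gamma(x)}}\gamma+\frac{z^2}{2\gamma^2}\le\eta\Phi_\gamma(x)+\frac{z^2}{\eta\gamma^2},$$
which gives (4) for $|z|\le1$. ∎

**Proof of Lemma 2.** If $x<1/2$, the left-hand side of (5) is at most $|z|/\gamma+2|z||x-1|$, and $1/2\le|x-1|\le C\Phi_\gamma(x)$. This proves (5) in that case.

If $x\ge1/2$, Taylor's formula shows that the expression inside the absolute value equals
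$$z\frac{(x-1)^2}x+\frac{z^2}2(y^{-2}-1)$$
for some $y\ge1/4$ between $x$ and $x-z$. We have $(x-1)^2/x\le2H(x-1)$ and $|y^{-2}-1|\le C(|x-1|+|z|)$. Now (2) and (3) give (5).

The expression in (6) equals
$$(e^x-1)\Psi(-z)+\big(\Psi(-z)-z^2/2\big)-z\Psi(x).$$
We conclude using $\Psi(-z)\le z^2$, $|\Psi(-z)-z^2/2|\le|z|^3$, (2) and (3). ∎

**Consequences of admissibility.** For an affine model, put $v_0=t_M/s_*$ and $\lambda_k(g)=A\,P(g\psi_k)$. Then $A^{-2}\le v_0\le A^2$ and $P(v_0-1)^2\le A^2D^{-\beta}$. Moreover,
$$\|v\|_\infty\le\max_k|\lambda_k(v)|\ \ (v\in V),\qquad\sum_k\lambda_k(g)^2\le CD\,Pg^2,\qquad\sum_k|\lambda_k(g)|\le CD\,P|g|. \tag{13}$$
Splitting $g$ according to whether $|g|\le1$ gives
$$\sum_kH(\lambda_k(g))\le CD\,PH(g). \tag{14}$$
Apply this to $v-v_0$, and use $|x|\le1+H(x)$ and (3). For all $v\in V$ and $\gamma\le1/4$, we get
$$\|v\|_\infty\le C\big(1+D\,P\Phi_\gamma(v)+D^{1-\beta}\big). \tag{15}$$
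The set $\widetilde M$ is nonempty, and compact by (13). So $s_M$ and $\hat s_M$ exist by semicontinuity.

For an exponential model, $P(1/s_*)=1$ and (Aexp) give
$$P\exp(|\ln s_*|/A)\le A+1. \tag{16}$$
The map $f\mapsto P\Psi(f-\ln s_*)$ is continuous on $M$, and coercive because $\Psi(x)\ge|x|-1$. A minimizer $f$ satisfies $\mu(e^fg)=Pg$ for all $g\in M$. Taking $g=1$ shows that $e^f$ is a density. Thus $s_M$ exists, and
$$P_Mg=Pg\qquad(g\in M). \tag{17}$$

In both cases, $\|v\|_\infty^2\le CD\,Pv^2$ on $V$. The kernel $k(z,y)=\sum_j\varphi_j(z)\varphi_j(y)$ therefore satisfies $|k|\le CD$ and $Pk(z,\cdot)^2\le CD$. For the projection $\Pi g(z)=P(k(z,\cdot)g)$ onto $V$, this gives
$$\|\Pi g\|_\infty\le C\min\big(\sqrt D\,\|g\|_2,\ D\,P|g|\big). \tag{18}$$

### 5.2 Proof of Proposition 3

The variable $Y=\sqrt\chi$ is the supremum of $|\nu(v)|$ over the unit ball of $V$. We have
$$\mathbb EY^2=\frac{D-\|\Pi1\|_2^2}n\in\Big[\frac{D-1}n,\frac Dn\Big].$$
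Put $\sigma_0^2=(1+D/\sqrt n)/n$. Theorem 12 gives $|Y-\mathbb EY|\le C(\sigma_0\sqrt x+\sqrt D\,x/n)$ with probability at least $1-2e^{-x}$. Integration yields $\operatorname{Var}Y\le C\sigma_0^2$. Taking $x=C\ln n$, we obtain $|Y-\sqrt{D/n}|\le C\sigma_0\sqrt{\ln n}$, and hence
$$|\chi-D/n|\le\eta D/n+C\sigma_0^2\ln n/\eta.$$
Since $\eta\ge n^{-1/6}$, this implies (7).

In the affine case, (13) shows that $\lambda_k$ is represented on $V$ by some $g_k\in V$ with $Pg_k^2\le CD$ and $\|g_k\|_\infty\le CD$. As $\lambda_k(W)=\nu(g_k)$, Bernstein's inequality and a union bound give $\|W\|_\infty\le C_1\varepsilon$.

In the exponential case, fix $z$. Since $W(z)=\nu(k(z,\cdot))$, Bernstein's inequality gives $\mathbb P(|W(z)|>C_1\varepsilon)\le n^{-2\alpha-6}$ for $C_1$ large. The $n$ centered summands of $W(z)$ are bounded by $CD/n\le1/2$ and have total variance at most $CD/n$. So $\mathbb Ee^{2|W(z)|}\le C$, and by Cauchy-Schwarz
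$$\mathbb E\big[e^{|W(z)|}\mathbf 1_{|W(z)|>C_1\varepsilon}\big]\le Cn^{-\alpha-3}.$$
We integrate against the deterministic measure $P+P_M$ and apply Markov's inequality. ∎

### 5.3 Proof of Theorem 4

Set
$$\eta=\theta^2,\qquad r=\frac{(\ln n)^2}n+\varepsilon^2D^{-\beta},\qquad\Delta=\eta R+\eta^{-5}r.$$
Then $\varepsilon\le\eta^3$. We first check that
$$\Delta/\theta=\theta R+\theta^{-11}r\le3e_M(\theta). \tag{19}$$
The term $\theta^{-11}(\ln n)^2/n$ is at most $\rho_n(\theta)$. The term $\theta^{-11}D^{1-\beta}\ln n/n$ is at most $\theta D/n$ if $D^\beta\ge\theta^{-12}\ln n$, and at most $\rho_n(\theta)$ otherwise.

We work on the intersection of a bounded number of events, each of probability at least $1-Cn^{-\alpha-1}$. The first is that of Proposition 3, on which
$$|\chi-D/n|\le C\Delta,\qquad\eta(b+\chi)\le C\Delta,\qquad\chi\le C. \tag{20}$$
We take $\theta_0$ small enough whenever needed. Both cases rely on the following deterministic lemma.

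**Lemma 9.** *Assume (20). Let $F\ge0$ and $\Lambda$ be real numbers such that*
$$F-t\Lambda\ge b-t^2\chi/2-C(\eta F+\Delta)\quad\text{for all }t\in[0,2], \tag{21}$$
$$F-\Lambda\le b-\chi/2+C(\eta F+\Delta). \tag{22}$$
*Then $|F-R|\le C\Delta/\theta$ and $\eta F\le C\Delta$.*

*Proof.* Subtracting (21) from $t$ times (22) gives
$$(t-1)(F-b-t\chi/2)\le C(\eta F+\Delta).$$
Taking $t=1\pm\theta$ and using (20), we get $|F-R|\le C\theta F+C\Delta/\theta$. Since $\theta F\le\theta|F-R|+\Delta/\theta$, the first claim follows for small $\theta_0$. The second follows from the first. ∎

#### 5.3.1 Affine models

Put $\gamma=\varepsilon/\eta^2$, so that $\gamma\le\eta$ and $2\|W\|_\infty\le\eta\gamma$. Write $v_M=s_M/s_*$, $\hat v=\hat s_M/s_*$, and
$$\mathcal B=\{v\in V:v\ge0,\ Pv\le2\},\qquad F(v)=P\Phi_\gamma(v),\qquad\Lambda(v)=P\big(W(v-1)\big).$$
For nonnegative $v\in V$, define
$$J(v)=Pv-1-P_n\ln v=P_n\Phi(v)-\Lambda(v)-PW. \tag{23}$$
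Replacing $v$ by $v/Pv$ decreases both $J(v)$ and $P\Phi(v)$ by $\Phi(Pv)$. Consequently
$$J(v)\ge J(\hat v)=P_n\ln(s_*/\hat s_M),\qquad P\Phi(v)\ge b.$$
By Lemma 10 below, we may assume that
$$|\nu(g(v))|\le C\big(\eta Pg(v)+\Delta\big)\qquad\text{for all }v\in\mathcal B,\ g\in\{\Phi_\gamma,\Phi_{\gamma/2}\}. \tag{24}$$

*Step 1: the constant term in (23).* We have $PW=\nu(v_M-1)-\nu(\Pi(v_M-1))$. Let $B=1+Db+D^{1-\beta}$. By (15) and (3), $\|v_M-1\|_\infty\le CB$ and $P(v_M-1)^2\le CBb$. The same two bounds hold for $\Pi(v_M-1)$, by (18) and $Db\le B$. Bernstein's inequality gives
$$|PW|\le\eta b+\frac{CB\ln n}{\eta n}\le C\Delta. \tag{25}$$

*Step 2: restoring positivity.* Let $\tau=2A^2\gamma$. For $w\in V$ with $w\ge-\gamma$, set $w^\sharp=(1-\tau)w+\tau v_0$. Then $w^\sharp\ge\gamma$. We claim that
$$b\le F(w^\sharp)\le(1+\eta)F(w)+C\Delta. \tag{26}$$
The first inequality holds because $F(w^\sharp)=P\Phi(w^\sharp)$. For the second, let $c=A^{-2}\ge\gamma$.

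At points where $w\le c$, we have $w\le w^\sharp\le1$, so $\Phi_\gamma(w^\sharp)\le\Phi_\gamma(w)$.

At points where $w>c$, both $w^\sharp$ and $x=(1-\tau)w+\tau$ are at least $c$, and $\Phi(x)\le\Phi(w)$ by convexity. Applying (4) to $\Phi_c$ gives
$$\Phi_\gamma(w^\sharp)\le(1+\eta)\Phi_\gamma(w)+C\tau^2(v_0-1)^2/\eta.$$
This proves (26), since
$$\tau^2P(v_0-1)^2/\eta\le C\eta^{-5}\varepsilon^2D^{-\beta}\le C\Delta. \tag{27}$$

*Step 3: lower bound.* For $t\in[0,2]$ we have $\hat v-tW\ge-\gamma$. Integrating (5) with $x=\hat v$ and $z=tW$ gives
$$F(\hat v)-t\Lambda(\hat v)\ge F(\hat v-tW)-t^2\chi/2-C\eta\big(F(\hat v)+\chi\big).$$
By (26), $F(\hat v-tW)\ge b-C\Delta$. So $(F(\hat v),\Lambda(\hat v))$ satisfies (21).

*Step 4: a test function.* Let $v'=(v_M+W)^\sharp$, which belongs to $\mathcal B$. By (2) and (3), $|\Lambda(v_M)|\le C(b+\chi)$. Using (5) with $x=v_M$ and $z=-W$, and then (26), we get
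$$F(v')\le b+\Lambda(v_M)+\chi/2+C\Delta.$$
In particular, $\eta F(v')\le C\Delta$. Next, $\tau\le C\eta$, and $\tau|\Lambda(v_0)|\le\eta\chi+C\Delta$ by (27). Hence
$$\Lambda(v')=(1-\tau)\big(\Lambda(v_M)+\chi\big)+\tau\Lambda(v_0)\ge\Lambda(v_M)+\chi-C\Delta.$$
Since $v'\ge\gamma$, we have $\Phi(v')=\Phi_\gamma(v')$. Relations (23), (24) and (25) now yield
$$J(\hat v)\le J(v')\le b-\chi/2+C\Delta. \tag{28}$$

*Step 5: proof of (8) and (9).* Put $U=P(\Phi_{\gamma/2}-\Phi_\gamma)(\hat v)\ge0$. From $\Phi\ge\Phi_{\gamma/2}$ and (23), (24), (25),
$$J(\hat v)\ge F(\hat v)-\Lambda(\hat v)+U/2-C\big(\eta F(\hat v)+\Delta\big). \tag{29}$$
Together with (28), this gives (22). Lemma 9 yields $|F(\hat v)-R|\le C\Delta/\theta$ and $\eta F(\hat v)\le C\Delta$. Combining (28), (29) and (21) at $t=1$, we obtain
$$|J(\hat v)-b+\chi/2|\le C\Delta,\qquad U\le C\Delta.$$
As $\ell(s_*,\hat s_M)\ge F(\hat v)$, inequalities (8) and (9) follow from (19) and (20).

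*Step 6: removing the truncation.* By (1), $\Phi_{\gamma/2}(x)-\Phi_\gamma(x)\ge\ln2-1/2$ for $x\le\gamma/2$. Hence $P(\hat v\le\gamma/2)\le CU\le C\Delta$. For $T\ge1$, it follows that
$$\ell(s_*,\hat s_M)\le F(\hat v)+CT\Delta+P\big(\ln(1/\hat v)-T\big)_+. \tag{30}$$

Assume (Arem). The derivative of $u\mapsto J(\hat v+uv_0)$ at $0$ is nonnegative, so $P_n(v_0/\hat v)\le Pv_0$. Thus $\hat s_M(\xi_i)\ge A^{-5}/n\ge n^{-2}$ for every $i$. Every cell contains an observation, except on an event of probability at most $ADe^{-n/(A^2D)}\le n^{-\alpha-1}$. So (Arem) applies to $\hat s_M$. For $T=2A(\ln n)^2$, the last term of (30) is then at most
$$C\int_T^\infty e^{-y/(A\ln n)}dy\le1/n.$$
If $\theta\le(\ln n)^{-2}$, then $T\Delta\le C\Delta/\theta$, and (10) follows.

Without (Arem), we use $\tilde s_M/s_*\ge(1-1/n)\bar v$, where $\bar v=\hat v\vee(An)^{-1}$. Since $P\bar v\ge1$ and $(An)^{-1}\le\gamma/2$,
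$$\ell(s_*,\tilde s_M)\le P\Phi(\bar v)+\frac2n\le F(\hat v)+U+\ln(An)\,P(\hat v\le\gamma/2)+\frac2n.$$
This gives the last assertion of the theorem.

#### 5.3.2 Exponential models

Put $u_M=\ln(s_M/s_*)$. For $f\in M$, now define $F(f)=P\Psi(u_M+f)$. By (17),
$$F(f)=b+P_M\Psi(f). \tag{31}$$
For $s=s_Me^f$,
$$J(f):=\mu s-1+P_n\ln(s_*/s)=F(f)-\nu(f)-\nu(u_M). \tag{32}$$
As above, normalizing $s$ decreases $J$. The minimizers of $J$ therefore correspond exactly to the maximum likelihood estimators.

*Step 1: the constant term in (32).* We have $\ln s_M=\Pi\ln s_*+\Pi u_M$. Split $u_M$ according to whether $|u_M|\le1$. Then (3), (16) and (18) give $\|\ln s_M\|_\infty\le C(\sqrt D+Db)$.

By (16), the set $G=\{|\ln s_*|\le C\ln n\}$ satisfies $P(G^c)\le n^{-\alpha-4}$ for $C$ large. We may assume that it contains all the observations. On $G$,
$$|u_M|\le B:=C(\sqrt D+Db+\ln n),$$
so $P(u_M^2\mathbf 1_G)\le CBb$ by (3). Also $b\le\ell(s_*,1)\le C$, so $\|u_M\|_2\le n$ and $P(|u_M|\mathbf 1_{G^c})\le1/n$. Bernstein's inequality gives
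$$|\nu(u_M)|\le\eta b+\frac{CB\ln n}{\eta n}\le C\Delta, \tag{33}$$
where we used $\sqrt D\ln n/\eta\le\eta D+(\ln n)^2/\eta^3$.

*Step 2: a bounded substitute for $W$.* Let $W'=W\mathbf 1_{|W|>C_1\varepsilon}$, $\overline W=W-W'$ and $h=\overline W+\Pi W'$. Proposition 3 and (18) give $\|\Pi W'\|_\infty\le1/n$. Hence
$$\Pi h=W,\qquad\|h\|_\infty\le C\varepsilon,\qquad Ph^2\le\chi+C/n,\qquad(P+P_M)|h-W|\le C/n.$$
Since $(P_M-P)W=0$, we also have $|(P_M-P)h|\le C/n$.

*Step 3: lower bound.* Let $f\in M$, $u=u_M+f$ and $t\in[0,2]$. By (6),
$$F(f)-tP(hu)\ge P\Psi(u-th)-t^2\chi/2-C\big(\eta F(f)+\Delta\big).$$
By the convexity of $\Psi$ and (17),
$$P\Psi(u-th)\ge b+(P_M-P)(f-th)\ge b-C/n.$$
Finally, $P(hu)=\nu(f)+P(hu_M)$, and
$$|P(hu_M)|=\big|(P_M-P)h-P(h\Psi(u_M))\big|\le C/n+C\varepsilon b.$$
So $(F(f),\nu(f))$ satisfies (21) for every $f\in M$. The case $t=2$ shows that $J-F/4$ is bounded below. Thus $J$ is coercive and has a minimizer $\hat f$.

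*Step 4: a test function.* By Proposition 3,
$$P_M\Psi(W)\le(1/2+C\varepsilon)P_M\overline W^2+n^{-2}.$$
By (2) and (3),
$$P_M\overline W^2\le\chi+P\big(|e^{u_M}-1|\,\overline W^2\big)\le\chi+C\varepsilon(b+\chi).$$
Using (31) and $\nu(W)=\chi$, we conclude that
$$F(\hat f)-\nu(\hat f)\le F(W)-\chi\le b-\chi/2+C\Delta.$$
This is (22). Since $F(\hat f)=\ell(s_*,\hat s_M)$, Lemma 9 and (19) give (9) and (10). Inequality (8) follows from the last display, (21) at $t=1$, (32) and (33). ∎

### 5.4 Proofs of Section 3.3

The selected model minimizes $\operatorname{crit}(M)=P_n\ln(s_*/\hat s_M)+\operatorname{pen}(M)$. We apply Theorem 4 with $\alpha=A+3$ and a union bound over the models.

**Proof of Theorem 5.** Take $\theta=\zeta_n$ in Theorem 4. For large $n$,
$$\rho_n(\zeta_n)\le(\ln n)^{3/\beta}/n\le\zeta_nD_{M_1}/n.$$
By (8) and (P3),
$$-(1+C\zeta_n)\frac{D_{\widehat M}}{2n}-C\zeta_n\frac{D_{M_1}}n\le\operatorname{crit}(\widehat M)\le\operatorname{crit}(M_1)\le-(1-\kappa-C\zeta_n)\frac{D_{M_1}}{2n}.$$
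This gives the bound on the dimension, and (9) gives the bound on the risk. ∎

**Proof of Theorem 6.** Let $k_-=\min(\kappa_--1,1)\ge1/A$, $k_+=\max(\kappa_+-1,1)$ and $\bar R=R_*\vee n^{-1/2}$. Whenever (8) holds with a parameter $\theta'$, condition (11) gives
$$\operatorname{crit}(M)\ge k_-R_M-Ce_M(\theta'),\qquad\operatorname{crit}(M^\circ)\le k_+R_*+Ce_{M^\circ}(\theta'). \tag{34}$$

First apply Theorem 4 to all models with a small constant $\theta'$, as (P2) allows. By (34) and (9),
$$\operatorname{crit}(M)\ge\frac{R_M}{2A}-n^{-1/2},\qquad\ell(s_*,\hat s_M)\ge\frac{R_M}2-n^{-1/2},\qquad\operatorname{crit}(M^\circ)\le C\bar R.$$
So, for a constant $C_2\ge4$, the selected model lies in the deterministic set $\mathcal M'=\{M:R_M\le C_2\bar R\}$. Every model outside $\mathcal M'$ has risk at least $R_*$.

On $\mathcal M'$ we have
$$D_M\ln n/n\le\min(\delta_n,2C_2\bar R\ln n)\le2C_2\theta^{13}\le\theta^{12},$$
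provided $\theta_1$ is small. We apply Theorem 4 again on $\mathcal M'$, now with parameter $\theta$. Then (34) gives
$$R_{\widehat M}\le(K+C\theta)R_*+C\rho_n(\theta).$$
This bounds $D_{\widehat M}$. By (10), it also bounds the risk of $\hat s_{\widehat M}$, with a larger $C$. By (9),
$$\min_M\ell(s_*,\hat s_M)\ge(1-C\theta)R_*-C\rho_n(\theta),$$
and (12) follows. The upper bound on this minimum is (10) for $M^\circ$.

The statement on $\tilde s_{\widehat M}$ is proved in the same way. For affine models we use the last assertion of Theorem 4, and for exponential models we use $\ell(s_*,\tilde s_M)\le\ell(s_*,\hat s_M)+2/n$. ∎

**Proof of Corollary 7.** The value $\theta=n^{-a\beta/14}$ satisfies the conditions of Theorem 6, and $\rho_n(\theta)\le\theta R_*$ for large $n$. This gives the first claim.

For the second, work also on the event of Theorem 5, and write $d=D_{M_1}/n$. Let $C'$ be a large constant.

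If $\kappa\le1-C'\zeta_n$ and $D_M\le D_{M_1}/2$, then (8) gives
$$\operatorname{crit}(M)\ge-(1-\kappa)d/4-C\zeta_nd>-(1-\kappa)d/2+C\zeta_nd\ge\operatorname{crit}(M_1).$$
If $\kappa=1+C'\zeta_n$ and $D_M>D_{M_1}/2$, it gives
$$\operatorname{crit}(M)\ge(C'/4-C)\zeta_nd>C\zeta_nd\ge\operatorname{crit}(M^\circ).$$
Hence $|\hat\kappa-1|\le C'\zeta_n$. We conclude by the first claim with $\kappa_-=\kappa_+=2\hat\kappa$. ∎

### 5.5 A technical lemma

We keep the notation of Section 5.3.1.

**Lemma 10.** *Inequality (24) holds with probability at least $1-n^{-\alpha-1}$.*

*Proof.* Fix $g\in\{\Phi_\gamma,\Phi_{\gamma/2}\}$ and put $\Gamma=4/(\eta\gamma^2)$. By (4),
$$g(x+z)\le(1+\eta)g(x)+\Gamma H(z).$$
We approximate each level set of $g(v)$ at a precision adapted to the level.

For $y\in\{j/n:1\le j\le n^3\}$, define $d_y>0$ by $\Gamma H(2d_y)=\eta y$. Then $2d_y\ge H(2d_y)\ge n^{-2}$. To $v\in\mathcal B$ associate the integer vector obtained by rounding each $\lambda_k(v-v_M)/d_y$ towards zero. The number of its nonzero entries is
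$$m_y(v)=\operatorname{Card}\{k:|\lambda_k(v-v_M)|\ge d_y\}.$$
By (13), $|\lambda_k(v-v_M)|\le CD\le n/2$, so the entries are bounded by $n^3$. Since $N\le n$, at most $n^{5m}$ vectors with exactly $m$ nonzero entries occur.

For each $y$ and each vector that occurs, choose a deterministic representative $v^*\in\mathcal B$, and set $S=\{g(v^*)\ge y\}$. If $v$ has the same vector as $v^*$, then $\|v-v^*\|_\infty\le2d_y$ by (13). Thus $g(v)\le(1+\eta)g(v^*)+\eta y$, and the same holds with $v$ and $v^*$ exchanged. Consequently
$$\{g(v)\ge(1+2\eta)y\}\subset S\subset\{g(v)\ge(1-2\eta)y\}. \tag{35}$$

Apply Bernstein's inequality to $\mathbf 1_S$ with $x=(\alpha+5+6m)\ln n$. Outside an event of probability at most $4n^{-\alpha-2}$, all these sets satisfy
$$|\nu(S)|\le\eta P(S)+\frac{C(1+m)\ln n}{\eta n}. \tag{36}$$

Now fix $v\in\mathcal B$ and let $L=\|g(v)\|_\infty$. We have $L\le\ln(2/\gamma)+\|v\|_\infty\le n$. For any probability $Q$ and any $c\ge1/2$,
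$$\Big|\frac1n\sum_{y\le2L}Q\big(g(v)\ge cy\big)-\frac{Qg(v)}c\Big|\le\frac1n.$$
Summing (36) over $y\le2L$ and using (35), we therefore obtain
$$|\nu(g(v))|\le C\eta Pg(v)+\frac Cn+\frac{C\ln n}{\eta n}\Big(L+\frac1n\sum_ym_y(v)\Big). \tag{37}$$

An index $k$ is counted in $m_y(v)$ only if $\eta y\le\Gamma H(2\lambda_k(v-v_M))$. Hence, by (14) and (3),
$$\frac1n\sum_ym_y(v)\le\frac{4\Gamma}\eta\sum_kH\big(\lambda_k(v-v_M)\big)\le\frac{CD}{\eta^2\gamma^2}\big(Pg(v)+b\big).$$
Since $\varepsilon^2/(\eta^3\gamma^2)=\eta$, this sum contributes at most $C\eta(Pg(v)+b)$ to (37).

Finally, (15) gives $L\le C(\ln n+D\,Pg(v)+D^{1-\beta})$. So $L$ contributes at most $C(r+\varepsilon^2Pg(v))/\eta$. Both contributions are bounded by $C(\eta Pg(v)+\Delta)$. ∎

### 5.6 Proof of Proposition 8

In both cases $D$ is of order $m$, and we check (Arem) on the partition into $m$ equal intervals. Constants may depend on $q$.

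*Splines.* For (Aloc), take as $\psi_k$ the normalized Legendre polynomials of degree at most $q$ on each cell, multiplied by $C\sqrt m$.

For (Aap), let $(B_j)$ be the B-splines, which are nonnegative and sum to one. Take $t_M=\sum_ja_jB_j$, where $a_j$ is the mean of $s_*$ on the support of $B_j$ in $[0,1)$. Then $1/A\le t_M\le A$, and Jensen's inequality gives
$$\mu\big((t_M-s_*)^2\big)\le Cm\iint_{|x-y|\le(q+1)/m}\big(s_*(x)-s_*(y)\big)^2dx\,dy\le Cm^{-\beta}.$$

For (Arem), the Remez inequality on each cell gives $p:=\mu(s\le t)\le4(n^2t)^{1/q}$. Hence $p\le p^{1/\ln n}\le Ct^{1/(q\ln n)}$.

*Trigonometric polynomials.* Let $\mathsf F_j\ge0$ be the Fejér kernel, with Fourier coefficients $(1-|l|/j)_+$. Put $N=8m$ and
$$\psi_k=2(2\mathsf F_{2m}-\mathsf F_m)(\cdot-k/N).$$
For $f\in M$ we have $\mu(f\psi_k)=2f(k/N)$. The classical bound $\|f'\|_\infty\le2\pi m\|f\|_\infty$ then gives the first inequality of (Aloc). Moreover, $\sum_k|\psi_k|\le6N$ and $\mu|\psi_k|\le6$. These give the second inequality and, by Cauchy-Schwarz, the third.

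For (Aap), take $t_M=\mathsf F_m*s_*$. By Jensen's inequality, its squared error is at most $A\int_{-1/2}^{1/2}\mathsf F_m(h)|h|^\beta dh\le Cm^{-\beta}$.

For (Arem), choose $x_0$ in the closure of a cell with $s(x_0)\ge n^{-2}$. The Fourier coefficients of $s$ are bounded by one. So, for large $n$, $|s(x_0+z)/s(x_0)|\le n^4$ for complex $|z|\le2e/m$. Apply Cartan's estimate with radius $1/m$ and $u\in(0,1]$. It gives $s>(u/50)^{4\ln n}$ on the cell, outside a set of length at most $8u/m$. Summing over the cells yields $\mu(s\le t)\le400\,t^{1/(4\ln n)}$. ∎

### 5.7 Probabilistic and analytic tools

**Theorem 11 (Bernstein; see [19]).** *If $|g-Pg|\le B$ and $\operatorname{Var}g\le\sigma^2$, then for $x>0$,*
$$\mathbb P\Big(|\nu(g)|>\sqrt{2\sigma^2x/n}+\frac{Bx}{3n}\Big)\le2e^{-x}.$$

**Theorem 12 (Bousquet [9], Klein and Rio [16]).** *Let $Y=\sup_g|\nu(g)|$ over a countable class of functions satisfying the two bounds of Theorem 11. Then for $x>0$,*
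$$\mathbb P\Big(|Y-\mathbb EY|>\sqrt{2(\sigma^2+2B\,\mathbb EY)x/n}+\frac{Bx}n\Big)\le2e^{-x}.$$

**Theorem 13 (Remez; see [7, Section 5.1]).** *Let $p\ne0$ be a polynomial of degree at most $q$, with $q\ge1$, and let $I$ be a bounded interval. The set $\{x\in I:|p(x)|\le t\}$ has length at most $4|I|\,(t/\sup_I|p|)^{1/q}$.*

**Theorem 14 (Cartan; see [18, Chapter I, Theorem 11]).** *Let $f$ be holomorphic on $|z|\le2e\varrho$, with $f(0)=1$ and $|f|\le B$, and let $0<u\le1$. On $|z|\le\varrho$, outside discs whose radii sum to at most $4u\varrho$,*
$$\ln|f(z)|\ge-\Big(2+\ln\frac{3e}{2u}\Big)\ln B.$$
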